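# A short convergence proof for a descent method with vanishing steps for a split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Kutbi, Latif, and Qin for a split inclusion problem with countably many nonexpansive fixed point constraints in Hilbert spaces. The proof consists of one sum-of-squares estimate and one weak compactness argument. It needs no preliminary bound on the iterates, no asymptotic regularity, and no case distinction. We assume that the descent steps tend to zero. The original proof uses this condition, although the original statement omits it, and we show that under the original hypotheses it is necessary unless the descent operator vanishes at the solution. All conditions on successive differences of the control sequences are dropped.

**MSC:** 47H05; 47H09; 47J20; 65K15

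**Keywords:** Hybrid steepest descent; Monotone operator; Nonexpansive mapping; Split inclusion; Variational inequality

## 1 Introduction-preliminaries

Throughout, $H$, $H_1$, and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$, and $\rightharpoonup$ denotes weak convergence.

The split feasibility problem of Censor and Elfving [6] asks for a point of a closed convex set $C\subset H_1$ that $A$ maps into a closed convex set $Q\subset H_2$. Replacing the normal cones of $C$ and $Q$ by maximal monotone operators $N$ on $H_1$ and $M$ on $H_2$ gives the split inclusion problem [3, 9]:

$$\text{find } x\in H_1 \quad\text{such that}\quad 0\in Nx \ \text{ and } \ 0\in M(Ax). \tag{1.1}$$

We write $\mathrm{SIP}(M,N)$ for its set of solutions.

Our terminology follows [2]. A mapping $S:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and $\mathrm{Fix}(S)$ is the set of its fixed points. For $\tau>0$, a mapping $F:H\to H$ is *$\tau$-strongly monotone* if

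$$\langle Fx-Fy,x-y\rangle\ge\tau\|x-y\|^2,\quad \forall x,y\in H.$$

A set-valued operator $B$ on $H$ is *monotone* if $\langle g-g',u-u'\rangle\ge0$ whenever $g\in Bu$ and $g'\in Bu'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case, by Minty's theorem, the resolvent $\mathrm{Res}^B_r=(I+rB)^{-1}$ is single-valued and defined on all of $H$ for each $r>0$.

Given nonexpansive mappings $S_1,S_2,\dots$ on $H_1$ and numbers $\eta_1,\eta_2,\dots\in(0,1)$, the mappings $W_n$ of Shimoji and Takahashi [10] are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\eta_k)I+\eta_kS_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{1.2}$$

Kutbi, Latif, and Qin [7, Theorem 2.1] combined these mappings with Yamada's hybrid steepest descent method [14] to find a solution of (1.1) that is fixed by every $S_i$. Their proof first bounds the iterates $x_n$. It then obtains $x_{n+1}-x_n\to0$ from the resolvent identity, the uniform convergence of $W_n$ on bounded sets, and Suzuki's lemma [12]. Only then does it identify the weak cluster points and prove strong convergence.

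General convergence theorems for sequences of strongly quasinonexpansive mappings offer another route to such results; see [1, 4, 5]. Quoting one of them moves the convergence argument into the cited theorem. The closest self-contained treatment we know is Sulaver's recent proof [11, Theorem 4.3] for a related viscosity method. It avoids Suzuki's lemma and the limit of $W_n$. It still bounds the iterates first, compares resolvents with different parameters, and proves $x_{n+1}-x_n\to0$ along suitable subsequences. In the manner of Maingé [8], it then distinguishes whether or not the error is eventually monotone.

In this paper, we prove the theorem of [7] without any of these stages. We show directly that, for every $\varepsilon>0$, all late steps shrink the amount by which the squared error exceeds $\varepsilon$. We state explicitly the condition $\alpha_n\to0$ on the descent steps, which [7] uses to derive its formula (2.8) but does not list. Corollary 2.1 determines exactly when the printed statement holds. Remark 2.2 credits the ideas taken from earlier work.

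We need the identity

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2 \tag{1.3}$$

and one classical lemma (see [2]), whose proof we include.

**Lemma 1.1** *Let $B$ be a maximal monotone operator on $H$, or let $B=I-S$ with $S:H\to H$ nonexpansive. Then $B^{-1}(0)$ is closed and convex. If $g_n\in Bu_n$, $u_n\rightharpoonup p$, and $g_n\to0$, then $0\in Bp$.*

*Proof* The operator $B$ is monotone, and

$$0\in Bp\iff \langle g,u-p\rangle\ge0\ \text{ whenever } g\in Bu. \tag{1.4}$$

Indeed, "$\Rightarrow$" is monotonicity, and "$\Leftarrow$" is immediate when $B$ is maximal. For $B=I-S$, put $h=Sp-p$ and $u=p+h/4$. The right side of (1.4) gives

$$0\le\langle u-Su,h\rangle=-\tfrac34\|h\|^2+\langle Sp-Su,h\rangle\le-\tfrac12\|h\|^2,$$

so $h=0$. By (1.4), $B^{-1}(0)$ is an intersection of closed convex sets. For the last assertion, let $n\to\infty$ in $\langle g-g_n,u-u_n\rangle\ge0$ and apply (1.4). □

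## 2 Main results

**Theorem 2.1** *Let $N$ and $M$ be maximal monotone operators on $H_1$ and $H_2$, let $S_i$ $(i\ge1)$ be nonexpansive mappings on $H_1$, and suppose that*

$$\Omega:=\bigcap_{i=1}^\infty\mathrm{Fix}(S_i)\cap\mathrm{SIP}(M,N)\ne\emptyset.$$

*Let $W_n$ be given by (1.2), and let $F:H_1\to H_1$ be $\mathcal L$-Lipschitz and $\tau$-strongly monotone. Starting from any $x_1\in H_1$, define*

$$\begin{cases} y_n=\gamma_n\mathrm{Res}^N_{s_n}\bigl(x_n+\gamma A^*(\mathrm{Res}^M_{r_n}-I)Ax_n\bigr)+(1-\gamma_n)x_n,\\ x_{n+1}=\beta_n(I-\mu\alpha_nF)W_ny_n+(1-\beta_n)x_n,\quad n\ge1,\end{cases}$$

*where $\mu,\gamma,r_n,s_n,\alpha_n>0$ and $\beta_n,\gamma_n\in(0,1]$ satisfy*

(i) *$\gamma\|A\|^2<2$, and each of $\{r_n\}$, $\{s_n\}$, $\{\gamma_n\}$ has a positive lower limit;*

(ii) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n\beta_n=\infty$.*

*Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ such that*

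$$\langle q-y,Fq\rangle\le0,\quad\forall y\in\Omega. \tag{2.1}$$

*Proof* By Lemma 1.1, $\Omega$ is closed and convex. Let $P_\Omega$ be the metric projection onto it. The solutions of (2.1) in $\Omega$ are the fixed points of $P_\Omega(I-tF)$, for any $t>0$. For small $t$ this mapping is a contraction, with constant $(1-2t\tau+t^2\mathcal L^2)^{1/2}$. Hence $q$ exists and is unique.

Put $u_{n,k}=U_{n,k}y_n$, $w_n=u_{n,1}=W_ny_n$, and

$$\begin{aligned} a_n&=Ax_n-\mathrm{Res}^M_{r_n}Ax_n, & z_n&=\mathrm{Res}^N_{s_n}(x_n-\gamma A^*a_n),\\ b_n&=x_n-\gamma A^*a_n-z_n, & c_{n,k}&=S_ku_{n,k+1}-y_n\quad(k\le n).\end{aligned}$$

Then $y_n=\gamma_nz_n+(1-\gamma_n)x_n$, and the definition of a resolvent gives

$$a_n/r_n\in M(Ax_n-a_n),\qquad b_n/s_n\in Nz_n. \tag{2.2}$$

The argument has three steps.

*Step 1. With $\kappa=\gamma(2-\gamma\|A\|^2)>0$, the number $D_n:=\|x_n-q\|^2-\|w_n-q\|^2$ satisfies*

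$$D_n\ge\gamma_n\bigl(\kappa\|a_n\|^2+\|b_n\|^2\bigr)+\sum_{k=1}^n\eta_1\cdots\eta_k(1-\eta_k)\|c_{n,k}\|^2\ge0. \tag{2.3}$$

Since $0\in M(Aq)$ and $0\in Nq$, monotonicity and (2.2) give $\langle a_n,A(x_n-q)\rangle\ge\|a_n\|^2$ and $\langle b_n,z_n-q\rangle\ge0$. Taking squared norms in $(z_n-q)+b_n=(x_n-q)-\gamma A^*a_n$, we obtain

$$\|z_n-q\|^2+\|b_n\|^2\le\|x_n-q\|^2-\kappa\|a_n\|^2.$$

By convexity of $\|\cdot\|^2$,

$$\|x_n-q\|^2-\|y_n-q\|^2\ge\gamma_n\bigl(\kappa\|a_n\|^2+\|b_n\|^2\bigr). \tag{2.4}$$

For fixed $n$, let $\delta_k=\|y_n-q\|^2-\|u_{n,k}-q\|^2$, so that $\delta_{n+1}=0$. From (1.2), (1.3), and $\|S_ku_{n,k+1}-q\|\le\|u_{n,k+1}-q\|$ we get

$$\delta_k\ge\eta_k(1-\eta_k)\|c_{n,k}\|^2+\eta_k\delta_{k+1},\quad 1\le k\le n.$$

Thus $\delta_1$ is at least the sum over $k$ in (2.3). Adding (2.4) proves (2.3).

*Step 2. If $D_n\to0$ and $w_n\rightharpoonup p$ along a subsequence, then $p\in\Omega$.*

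All limits in this step are taken along that subsequence. By (2.3) and (i), $a_n\to0$, $b_n\to0$, and $c_{n,k}\to0$ for each fixed $k$. Therefore

$$u_{n,k}-y_n=\eta_kc_{n,k}\to0,\qquad x_n-z_n=\gamma A^*a_n+b_n\to0.$$

Since $w_n=u_{n,1}$ and $y_n$ lies between $x_n$ and $z_n$, the points $y_n$, $x_n$, $z_n$, and $u_{n,k}$ all converge weakly to $p$, and $Ax_n-a_n\rightharpoonup Ap$. The left sides in (2.2) tend to zero by (i). So does

$$(I-S_k)u_{n,k+1}=\eta_{k+1}c_{n,k+1}-c_{n,k}\qquad(n>k).$$

Lemma 1.1 gives $0\in M(Ap)$, $0\in Np$, and $S_kp=p$ for every $k$.

*Step 3. The sequence $\{x_n\}$ converges strongly to $q$.*

Put $\lambda_n=\mu\alpha_n$ and $v_n=w_n-\lambda_nFw_n$. Expanding the square and using strong monotonicity, we have

$$\|v_n-q\|^2\le(1-2\tau\lambda_n)\|w_n-q\|^2+2\lambda_n\langle q-w_n,Fq\rangle+\lambda_n^2\|Fw_n\|^2. \tag{2.5}$$

Fix $\varepsilon>0$. We claim that, for all large $n$,

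$$\|v_n-q\|^2-\varepsilon\le(1-\tau\lambda_n)\bigl(\|x_n-q\|^2-\varepsilon\bigr). \tag{2.6}$$

Suppose that (2.6) fails on an infinite set $J$. Use (2.5), substitute $\|x_n-q\|^2=\|w_n-q\|^2+D_n$, and divide by $\lambda_n$. For $n\in J$ this gives

$$\tau\varepsilon+\tau\|w_n-q\|^2+\Bigl(\frac1{\lambda_n}-\tau\Bigr)D_n<2\langle q-w_n,Fq\rangle+\lambda_n\|Fw_n\|^2. \tag{2.7}$$

Since $\lambda_n\to0$, we may assume that $\tau\lambda_n<1$ and $4\mathcal L^2\lambda_n\le\tau$ on $J$. Then each term on the left is nonnegative. Because $\|Fw_n\|\le\|Fq\|+\mathcal L\|w_n-q\|$, the right side is at most

$$2\|Fq\|\,\|w_n-q\|+2\lambda_n\|Fq\|^2+\frac\tau2\|w_n-q\|^2.$$

We now use the three terms on the left of (2.7) in turn.

- The second term forces $\{w_n\}_{n\in J}$ to be bounded, so the right side is bounded on $J$.
- The third term then forces $D_n\to0$ along $J$. Pass to a subsequence on which $w_n\rightharpoonup p$. By Step 2, $p\in\Omega$.
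- The first term gives, in the limit, $\tau\varepsilon\le2\langle q-p,Fq\rangle$. This contradicts (2.1).

Hence there is an $m$ such that (2.6) holds and $\tau\lambda_n<1$ for all $n\ge m$. Since $x_{n+1}=\beta_nv_n+(1-\beta_n)x_n$, convexity and induction give, for $n\ge m$,

$$\begin{aligned}\|x_{n+1}-q\|^2-\varepsilon&\le(1-\tau\lambda_n\beta_n)\bigl(\|x_n-q\|^2-\varepsilon\bigr)\\ &\le\bigl(\|x_m-q\|^2-\varepsilon\bigr)\prod_{j=m}^n(1-\tau\lambda_j\beta_j).\end{aligned}$$

The product tends to zero by (ii). Thus $\limsup_{n\to\infty}\|x_n-q\|^2\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to q$. □

In [7], $\{\beta_n\}$ is bounded away from zero and $\sum\alpha_n=\infty$, so $\sum\alpha_n\beta_n=\infty$. Theorem 2.1 therefore contains [7, Theorem 2.1], read with the condition $\alpha_n\to0$ used in its proof. The next result shows that no valid case of the printed statement is lost. Its hypotheses all follow from those printed in [7].

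**Corollary 2.1** *Keep the assumptions of Theorem 2.1, but replace* (ii) *by*

$$\alpha_n\in(0,1),\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\inf_n\beta_n>0,\qquad\mu<\frac{2\tau}{\mathcal L^2}.$$

*Then $x_n\to q$ if and only if $\alpha_n\to0$ or $Fq=0$.*

*Proof* The existence of $q$ and inequalities (2.3) and (2.5) do not depend on (ii). In particular, $\|w_n-q\|\le\|x_n-q\|$.

If $\alpha_n\to0$, then Theorem 2.1 applies. If $Fq=0$, put $\sigma=\min\{1,\mu(2\tau-\mu\mathcal L^2)\}>0$. Then (2.5) and $\|Fw_n\|\le\mathcal L\|w_n-q\|$ give $\|v_n-q\|^2\le(1-\sigma\alpha_n)\|x_n-q\|^2$. Hence $\|x_{n+1}-q\|^2\le(1-\sigma\alpha_n\beta_n)\|x_n-q\|^2$, and $x_n\to q$.

Conversely, let $x_n\to q$. Then $w_n\to q$, $Fw_n\to Fq$, and

$$\mu\alpha_n\beta_nFw_n=\beta_n(w_n-x_n)+x_n-x_{n+1}\to0.$$

If $Fq\ne0$, this implies $\alpha_n\to0$. □

Choosing $S_i=I$ and $\gamma_n=1$ in Theorem 2.1 gives the corresponding result for problem (1.1) alone; compare [7, Corollary 2.1].

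**Corollary 2.2** *Let $M$, $N$, $F$, and the parameters $\mu,\gamma,r_n,s_n,\alpha_n,\beta_n$ be as in Theorem 2.1, including* (i) *and* (ii)*, and let $\mathrm{SIP}(M,N)\neq\emptyset$. For every $x_1\in H_1$, the iterates*

$$x_{n+1}=\beta_n(I-\mu\alpha_nF)\mathrm{Res}^N_{s_n}\bigl(x_n+\gamma A^*(\mathrm{Res}^M_{r_n}-I)Ax_n\bigr)+(1-\beta_n)x_n$$

*converge strongly to the unique $q\in\mathrm{SIP}(M,N)$ with $\langle q-y,Fq\rangle\le0$ for all $y\in\mathrm{SIP}(M,N)$.*

*Remark 2.1* The conclusion can indeed fail without $\alpha_n\to0$. Take $H_1=H_2=\mathbb R$, $A=I$, $M=N=0$, $S_i=0$, $Fx=x-1$, $\mu=r_n=s_n=1$, and $\gamma=\alpha_n=\beta_n=\gamma_n=\eta_i=\frac12$. Every hypothesis printed in [7] holds, and $\Omega=\{0\}$. However, $x_{n+1}=\frac58x_n+\frac14$, so $x_n\to\frac23$.

*Remark 2.2* Several ingredients are known.

- The estimate for $z_n$ in Step 1 is the standard one for the split resolvent step of [3].
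- The bound on $\delta_1$ and its derivation appear in Sulaver [11, Theorem 3.1, (3.6)].
- The closing product estimate is the usual argument behind Xu's lemma on real sequences [13].
- Keeping the decrease, divided by the step size, inside the remainder term is a device we recall from work on self-adaptive split algorithms, such as [15]. We claim no priority for it.

The simplification lies in arguing from the failure of (2.6). The single inequality (2.7) then supplies boundedness, vanishing residuals, and the contradiction, at just the indices where they are needed.

*Remark 2.3* The proof never compares the mappings used at two different iterations. For this reason, the conditions of [7] on successive differences of $r_n$, $s_n$, $\beta_n$, and $\gamma_n$ disappear, together with $\sup_n\beta_n<1$ and, as in [11], $\sup_i\eta_i<1$. Theorem 2.1 also allows every $\mu>0$ and doubles the admissible range of $\gamma$.
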